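# ROOT-$n$ GAUSSIAN LIMITS FOR REWEIGHTED EMPIRICAL PROCESSES UNDER LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

For a long-range dependent function of a Gaussian sequence, Csörgő and Mielniczuk showed that kernel density estimators inherit the slow rate and the degenerate limit of the empirical process. We show that reweighting the observations removes this effect, except for the part due to the latent sample mean and variance. If the Hermite rank is at least three, that part can be removed too: the reweighted distribution function has a Gaussian limit at rate $\sqrt n$, and the reweighted kernel estimator has the pointwise limit law of an independent sample. For ranks one and two, no estimator improves the classical rate by a prescribed factor throughout the model. The transformation and the latent correlations are unknown. We assume a continuous marginal law, positive regularly varying correlations with square-summable increments, a known lower bound for their decay exponent, and one given interval whose preimage is a finite union of intervals satisfying a rank and a symmetry condition.

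## 1. Introduction and results

Let $\{Z_j\}$ be a stationary sequence of jointly Gaussian standard normal variables with correlations $r(k)=k^{-\alpha}L(k)$, where $0<\alpha<1$ and $L$ is slowly varying. We observe $X_j=G(Z_j)$, $1\le j\le n$, for a Borel function $G$, and wish to estimate the distribution function $F$ of $X_1$, assumed continuous, or its density $f$.

Let $Z$ be standard normal, with density $\varphi$, let $H_k$ be the monic Hermite polynomials, and put $J_k(x)=E[H_k(Z)1\{G(Z)\le x\}]$. The Hermite rank $m$ is the least $k\ge1$ with $J_k\not\equiv0$. We assume throughout the long-range dependence condition $m\alpha<1$. If $d_{m,n}^2=\operatorname{Var}\sum_{j\le n}H_m(Z_j)$, then $d_{m,n}/n=n^{-m\alpha/2+o(1)}$.

Dehling and Taqqu (1989) proved that the sample distribution function $F_n$ satisfies

$$\frac n{d_{m,n}}\{F_n(\cdot)-F(\cdot)\}\to_{\mathcal D}J_m(\cdot)Y_m\tag{1.1}$$

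in the supremum norm. Here $Y_m$ is a single random variable, normal only if $m=1$. For the kernel estimator $f_n$, under smoothness and bandwidth conditions, Csörgő and Mielniczuk (1995) obtained

$$\frac n{d_{m,n}}\{f_n(\cdot)-f(\cdot)\}\to_{\mathcal D}J_m'(\cdot)Y_m.\tag{1.2}$$

These theorems concern two particular estimators. We ask whether the slow rate and the degenerate limit belong to the estimation problem itself, when neither $G$ nor $r$ is known. We use two conditions.

**(C1)** $r(k)>0$ for all $k$, $\sum_k\{r(k+1)-r(k)\}^2<\infty$, and an integer $p>2/\alpha$ is given.

**(C2)** An interval $I$ is given such that $A=G^{-1}(I)$ is a finite union of intervals and $E[H_m(Z)1_A(Z)]\ne0$. Moreover, $A\ne-A$ unless $G$ is even.

Null sets are ignored in (C2). We call the case of even $G$ the *even case*. Below, a *statistic* is a function of $X_1,\dots,X_n$, $I$ and $p$ only.

Put $\ell=\lceil n^{1/(4p^2)}\rceil$ and $N=n-2\ell$, and write $\operatorname{ave}$ for $N^{-1}\sum_{j=1}^N$. Consider the unobserved quantities

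$$a=\operatorname{ave}Z_j,\qquad\sigma^2=\operatorname{ave}(Z_j-a)^2,\qquad\zeta_k=\operatorname{ave}H_k\Big(\frac{Z_j-a}\sigma\Big),$$

except that we set $a=0$ in the even case. The first result says that the shape of the latent sample can be recovered from the observations.

**PROPOSITION 1.** *Under* (C1) *and* (C2) *there are statistics $\hat\zeta_k$ and random signs $s_n$ such that the variables $\sqrt n(s_n^k\hat\zeta_k-\zeta_k)$, $3\le k\le p$, have a joint centered normal limit. In the even case only even $k$ are included.*

Let $K$ be a bounded, compactly supported kernel with integral 1. For weights $W_1,\dots,W_N$ define

$$F_n^W(x)=\operatorname{ave}W_j1\{X_j\le x\},\qquad f_n^W(x)=\frac1{b_n}\int K\Big(\frac{x-y}{b_n}\Big)\,dF_n^W(y),$$

and let

$$F_n^*(x)=\int1\{G(a+\sigma z)\le x\}\,\varphi(z)\,dz .$$

Thus $F_n^*$ depends on the sample only through $a$ and $\sigma$. Weak convergence of processes is meant in $\mathscr D[-\infty,\infty]$ with the supremum norm and the ball $\sigma$-algebra.

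**THEOREM 1.** *Under* (C1) *and* (C2)*, for every rank $m$, there are statistics $W_j$ with $\max_j|W_j-1|\to_P0$ that have the following properties.*

(a) *$\sqrt n(F_n^W-F_n^*)$ converges weakly to a continuous centered Gaussian process.*

(b) *Suppose that $f$ exists and is continuous at the distinct points $x_1,\dots,x_d$. If $b_n\to0$ and $nb_n\to\infty$, then the variables*

$$\sqrt{nb_n}\Big\{f_n^W(x_i)-\frac1{b_n}\int K\Big(\frac{x_i-y}{b_n}\Big)dF_n^*(y)\Big\},\qquad1\le i\le d,$$

*converge jointly to independent $\mathcal N(0,f(x_i)\int K^2)$ variables.*

When $m\ge3$, the vanishing of two Hermite coefficients determines $a$ and $\sigma$. This gives the main result.

**THEOREM 2.** *If* (C1) *and* (C2) *hold and $m\ge3$, the statistics $W_j$ can be chosen so that Theorem 1 holds with $F$ in place of $F_n^*$. In particular, $\sqrt n(F_n^W-F)$ has a centered Gaussian limit. The same is true for $m=2$ if the weights may also use the number $r(1)$.*

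Under (C1), (C2) and the conditions of Csörgő and Mielniczuk's Theorem 1, with $m\ge3$, integration by parts gives

$$\sup_x|f_n^W(x)-Ef_n(x)|=O_P(n^{-1/2}/b_n)=o_P(d_{m,n}/n).$$

Reweighting therefore turns the limit in (1.2) into zero. If $f$ has $\nu$ bounded derivatives, $K$ has order $\nu$ and $b_n=n^{-1/(2\nu+1)}$, the pointwise error is $O_P(n^{-\nu/(2\nu+1)})$. This is the rate for independent data, however small $\alpha$ is.

The restriction on the rank is sharp. Let $G_1(z)=z$ and $G_2(z)=\log|z|$. For every $\theta$, the function $\theta+G_m$ has rank $m$, yields a smooth density and satisfies (C2) with $I=(-\infty,0]$.

**THEOREM 3.** *Let $m\in\{1,2\}$, $m\alpha<1$, $x\in\mathbb R$ and $0<\delta_n\to0$. For any estimators $T_n$ there are $\theta\in\mathbb R$ and a positive decreasing correlation sequence $r(k)\sim ck^{-\alpha}$, $c>0$, such that, with $G=\theta+G_m$,*

$$\limsup_{n\to\infty}P\{|T_n-F(x)|>\delta_nn^{-m\alpha/2}\}\ge\tfrac12 .$$

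*The same holds with $f(x)$ in place of $F(x)$.*

The summability in (C1) holds whenever $r$ is eventually monotone. No rate of convergence is imposed on $L$.

An interval satisfying (C2) exists whenever $G$ has locally bounded variation and has limits, possibly infinite, at $\pm\infty$. Indeed, by the coarea formula, $\{G\le x\}$ is then a finite union of intervals for almost every $x$. Choose such an $x_1$ with $J_m(x_1)\ne0$ and, if $G$ is not even, such an $x_2$ with $\{G\le x_2\}$ asymmetric. One of the two half-lines, or the interval between $x_1$ and $x_2$, will serve.

Every rank is compatible with (C2) and with every continuous $F$. To see this, maximize $E[gH_m]$ over $0\le g\le1$ subject to $Eg=1/2$ and $E[gH_k]=0$ for $1\le k<m$. The maximum is positive. By the Neyman–Pearson lemma it is attained at $g=1_A$, where $A$ is the positivity set of a polynomial. Halve $A$ and $A^c$ repeatedly for the measures $H_k\varphi\,dz$, $0\le k\le m$, using Lyapunov's theorem. The binary digits define a uniform variable $V$, and $G=F^{-1}((V+1_{A^c})/2)$ has the required properties.

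Earlier work describes how long memory affects the ordinary estimators; see Hall and Hart (1990), Ho (1996) and Wu and Mielniczuk (2002). Ho and Hsing (1996) and Koul and Surgailis (2002) expand the empirical process of a moving average to higher orders, but the terms they subtract are unobservable. Csörgő and Mielniczuk (1996) obtain a Gaussian limit at rate $\sqrt n$ when $\sum|r(k)|^m<\infty$, which is the case excluded here. Within linear estimation, the sample mean loses only a constant factor in the standard long-memory models [Samarov and Taqqu (1988)].

The closest precursors known to us concern the Rosenblatt process, which corresponds to $m=2$. Tudor and Viens (2009) found that the fluctuations of its quadratic variation reproduce its terminal value. Čoupek, Kříž and Maslowski (2025) used this property to identify a drift from one path. Here the transformation and the correlations are unknown, and all Hermite terms of order up to $1/\alpha$ must be removed together. Our weights are calibration weights in the sense of Deville and Särndal (1992), except that the calibration variables are latent. The cancellation in Lemma 1 is related to the one behind Whittle estimation [Fox and Taqqu (1986)].

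Our limit theorems hold for each fixed $(G,r)$, and we claim neither uniformity nor efficiency. This matters because ranks above one are unstable under perturbations of $G$ [Bai and Taqqu (2018)]. The tuning constants are chosen for ease of proof.

## 2. Proofs

We write $\|\cdot\|_s$ for Gaussian $L^s$ norms and $\|\cdot\|=\|\cdot\|_2$. The Hermite expansion of $v$ is $\sum v_kH_k$. Constants $C$ and $c$ may change from line to line. Put $\bar r(d)=\sup_{k\ge d}r(k)$ and $\gamma=n^{-1/p}$. Note that $p\ge3$, $m<p/2$ and $\gamma\ell^{2p}\to0$. Estimators are defined arbitrarily on events of vanishing probability where their prescriptions fail.

Since $p\alpha>2$, a variance calculation gives

$$\eta_k:=\operatorname{ave}H_k(Z_j)=O_P(\gamma^{\min(k,p/2)}).\tag{2.1}$$

A *pattern* is a finite set $S$ of integers with least element 0. Let $\Sigma_S$ be the covariance matrix of $Z_S=(Z_s)_{s\in S}$. For each $q$ there is $\kappa>0$ such that

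$$\Sigma_S\ge\kappa\,\mathrm{Id}\qquad\text{whenever }|S|\le q.\tag{2.2}$$

Indeed, the spectral measure has no atoms, so each $\Sigma_S$ is nonsingular. Any sequence of patterns of bounded size has a subsequence that splits into fixed clusters drifting apart, and the limiting matrix is then block diagonal and nonsingular.

For a square-integrable function $g$ of $Z_S$, let $h_g(w,y)$ be its expectation under $\mathcal N(w\mathbf 1,\Sigma_S+y\mathbf 1\mathbf 1^{\mathsf T})$. By (2.2) and the Cauchy–Schwarz inequality, each derivative of $h_g$ is bounded by $C\|g\|$ near the origin, uniformly for $|S|\le q$. Also $2\partial_yh_g=\partial_w^2h_g$. Define

$$\Lambda(g)=\sum_{k=0}^p\frac{\eta_k}{k!}\partial_w^kh_g(0,0),\qquad R(g)=\operatorname{ave}g(Z_{j+S})-\Lambda(g).$$

**LEMMA 1.** *Let $|S|\le q$.*

(i) *$ER(g)^2\le C(1+\max S)^2\|g\|^2/n$.*

(ii) *For finitely many fixed $g$, the variables $\sqrt nR(g)$ have a joint centered normal limit.*

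(iii) *Uniformly in $S$ and $g$,*

$$\Lambda(g)=\sum_{k=0}^p\frac{\zeta_k\sigma^k}{k!}\partial_w^kh_g(a,\sigma^2-1)+O_P(\gamma n^{-1/2})\|g\|.$$

**PROOF.** Put $T=1+\max S$. By (2.2) and Lemma 1 of Arcones (1994), the part of $g$ in the chaoses of order above $p$ has autocovariance at most $C\bar r(|t|-T)^{p+1}\|g\|^2$ at lags $|t|>T$. Its average satisfies the bound in (i).

For $1\le k\le p$, the $k$th chaos component of $g$ is a linear combination of Wick products $:\!Z_{s_1}\cdots Z_{s_k}\!:$. The coefficients are $O(\|g\|)$ and add up to $\partial_w^kh_g(0,0)/k!$. Replacing $\eta_k$ by $\operatorname{ave}H_k(Z_{j+s})$ costs $O(T/n)$ in $L^2$. It remains to study the averages of

$$D_j={:\!Z_{j+s_1}\cdots Z_{j+s_k}\!:}-\frac1k\sum_{i=1}^kH_k(Z_{j+s_i}).$$

Write $Z_{j+s_i}=Z_j+(Z_{j+s_i}-Z_j)$ and expand by multilinearity. The terms with no increment cancel, and so do those with one. Every remaining Wick product contains at least two increments.

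The covariance of an increment in $D_0$ with any factor in $D_t$ is bounded by

$$\omega(t)=2\sum_{|i-t|\le2T}|r(i+1)-r(i)|,$$

where $r$ is extended evenly. By (C1), $\sum_t\omega(t)^2\le CT^2$. Since $|ED_0D_t|\le C\omega(t)^2$, part (i) follows.

For (ii), recall that variables in a fixed chaos with convergent variances are asymptotically normal if their contraction norms vanish [Nualart and Peccati (2005)]. A squared contraction norm of $N^{-1/2}\sum D_j$ is a finite sum of terms of the following form: $N^{-2}$ times a sum over four time indices arranged in a cycle, with at least one covariance along each side.

If every side carries an increment, such a term is at most $CN^{-2}\operatorname{tr}\Omega^4$, where $\Omega=(\omega(i-j)+\omega(j-i))_{i,j\le N}$. This tends to zero because $\|\Omega\|_{\rm op}^2=o(N)$ and $\|\Omega\|_{\rm HS}^2=O(N)$. If one side carries no increment, each adjacent side carries two. Summing the two factors $\omega^2$ leaves $CN^{-1}\sum_{t<N}\bar r(t)$, which also tends to zero.

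Each chaos component of order above $p$ is asymptotically normal by Theorem 4 of Arcones (1994), and the tail of the chaos series is uniformly small in $L^2$. All covariances converge. Componentwise normal convergence of multiple integrals then implies joint convergence [Peccati and Tudor (2005)], which proves (ii).

For (iii), the generating function of the $H_k$ gives

$$\sum_k\eta_k\frac{\xi^k}{k!}=e^{a\xi+(\sigma^2-1)\xi^2/2}\sum_k\zeta_k\frac{(\sigma\xi)^k}{k!}.\tag{2.3}$$

Hence $\zeta_k$ also satisfies the bound in (2.1). Give $a$, $\sigma^2-1$ and $\zeta_k$ the orders $1$, $2$ and $k$. Expand each derivative in (iii) about the origin, keeping terms of total order at most $p$. By the heat equation and (2.3), these terms add up to $\Lambda(g)$. Each remainder contains at least two of the small factors and has total order above $p$. By (2.1) it is $O_P(\gamma^{p/2+1})\|g\|$. □

We next show that the moments of the binary sequence $1\{X_j\in I\}$ identify the unknown quantities. For power series $f_0,\dots,f_d$ and variables $\rho=(\rho_{ij})_{0\le i<j\le d}$, put

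$$\langle f_0,\dots,f_d\rangle_\rho(w)=\sum_e\prod_{i<j}\frac{\rho_{ij}^{e_{ij}}}{e_{ij}!}\prod_if_i^{(e_i)}(w).\tag{2.4}$$

The sum is over loopless multigraphs $e$ on $\{0,\dots,d\}$, with edge multiplicities $e_{ij}$ and degrees $e_i$.

Suppose that $|f_i^{(k)}(0)|\le C^{k+1}\sqrt{k!}$, as will be true below. Since $e_i!\le(d+1)^{e_i}\prod_je_{ij}!$, each Taylor coefficient of (2.4) in $w$ is a convergent series for small $\rho$. If $f_i(w)=Eu_i(Z+w)$ and $\rho_{ij}=r(s_j-s_i)$, then (2.4) is the diagram expansion of $E\prod_iu_i(Z_{s_i}+w)$; compare Taqqu (1977).

For an unordered list $\mathbf k$ of at most two integers, let $Q_{\mathbf k;l}$ be the coefficient of $w^l$ in $\sum\langle w^{k_0},\dots,w^{k_d}\rangle_\rho$. Here the sum is over all sequences consisting of the entries of $\mathbf k$, with every other entry equal to $m$. Its monomials have positive coefficients. They correspond to the graphs with $e_i\le k_i$ and $\sum(k_i-e_i)=l$. Also put

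$$Q^{(j)}=\sum_{i<i'}\rho_{ii'}^{\,j+1}\frac{\partial Q_{\varnothing;0}}{\partial\rho_{ii'}},\qquad j\in\mathbb Z .$$

**LEMMA 2.** *Substitute $\rho_{ij}=(t_j-t_i)^{-\alpha}$, where $0=t_0<\dots<t_d$. As functions of $(d,t)$, the following are linearly independent:*

$$Q_{k;l}\ (k>m,\ l\ge3),\qquad Q_{\varnothing;l}\ (l\ge3),\qquad Q_{k,k';0}\ (k\ne m,\ k'>m),$$
$$Q_{k;0}\ (k\ne m),\qquad Q^{(j)}\ (j\in\mathbb Z).$$

*Here $k\ge0$. If $m$ is even, $Q_{\mathbf k;l}$ is included only when $l+\sum\mathbf k$ is even.*

**PROOF.** Suppose that a finite linear combination vanishes. Each monomial $\rho^e$ in it has at most one exponent outside $\{0,\dots,m\}$. We claim that a monomial $\rho^{e^*}$ with all its exponents in this set has total coefficient zero.

By scaling $t$, we may retain only the monomials of the same total degree as $e^*$. Continue the identity analytically to complex $t$ with distinct coordinates. A loop around the hyperplane $t_i=t_j$ multiplies $\rho^e$ by $\exp(-2\pi\mathrm i\alpha e_{ij})$. Distinct characters are linearly independent, so we may further retain only those $e$ for which every $\alpha(e_{ij}-e^*_{ij})$ is an integer. Since $m\alpha<1$, such an $e$ agrees with $e^*$ except possibly on one edge. The total degrees agree, so $e=e^*$. This proves the claim.

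Call a vertex *exceptional* if its degree is not $m$. Any list of exceptional degrees, with even sum if $m$ is even, is realized by a graph in which no two exceptional vertices are adjacent. To construct it, join each half-edge at an exceptional vertex to its own ordinary vertex. Then add ordinary vertices until the unused half-edges are even in number and no vertex holds more than half of them. These can be paired without loops. All multiplicities in this graph are at most $m$, so the claim applies to it.

We now eliminate the five families in turn.

1. Take the exceptional degrees to be $k$ and $l$ copies of $m-1$. This graph occurs in $Q_{k;l}$, and otherwise only in $Q_{k';l'}$ with $k'>k$. Descending induction on $k$ removes the first family.
2. Take $l\ge3$ copies of $m-1$. Among the remaining functions this occurs only in $Q_{\varnothing;l}$, since the last three families have at most two exceptional vertices.
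3. Take nonadjacent vertices of degrees $k$ and $k'>m$. In $Q^{(j)}$ two exceptional vertices both have degree $m+j$, and they are adjacent if $j>0$. So this graph isolates $Q_{k,k';0}$.
4. A single exceptional vertex of degree $k$ isolates $Q_{k;0}$.
5. For $d=1$, the $Q^{(j)}$ are nonzero multiples of distinct powers of $\rho_{01}$. □

Describe a finite union of intervals $A'$ by its vector $\tau'$ of endpoints, together with whether it is bounded below. Given correlations $\varrho$ and finitely many numbers $x=(x_3,x_4,\dots)$, set $x_0=1$, $x_1=x_2=0$ and

$$\mu_S(\tau',\varrho,x)=\sum_k\frac{x_k}{k!}\,\partial_w^kP_\varrho\{Z_s+w\in A'\text{ for all }s\in S\}\Big|_{w=0}.\tag{2.5}$$

Let $\tau$ be the endpoint vector of $A$. In the even case, all derivatives and local equations below are restricted to symmetric sets and even Hermite indices.

**LEMMA 3.** (i) *If the derivative of every $\mu_S$ at $(\tau,r,0)$ in a direction $(\dot\tau,\dot r,\dot x)$ vanishes, then the direction is zero.*

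(ii) *Let $A'$ be a finite union of intervals and $r'$ a nonnegative correlation sequence. If $\mu_S(\tau',r',0)=\mu_S(\tau,r,0)$ for all $S$, then $A'=\pm A$ and $r'=r$.*

**PROOF.** Center the indicators by the fixed number $P\{Z\in A\}$. This only takes linear combinations of the moments. Write

$$\psi(w)=P\{Z+w\in A\}-P\{Z\in A\}=\sum_{k\ge m}c_kw^k .$$

The centered pair moment is $\Gamma(r(t))$, where $\Gamma(\varrho)=\sum_kk!c_k^2\varrho^k$. Its derivative is positive on $(0,1)$.

(i) Let $\dot\psi=\sum_{k\ge0}\dot c_kw^k$ be the variation induced by $\dot\tau$. The variation $(\dot\psi,\dot r)=(w\psi',-2r)$ leaves (2.4) unchanged at $w=0$. Subtract a multiple of it so that $\dot c_m=0$. The pair equation then shows that, for large $t$, either $\dot r(t)=0$ or $\dot r(t)\sim b\,r(t)^{j+1}$, with $b\ne0$ and $j\in\mathbb Z$.

Use the points $s_i=\lfloor\lambda t_i\rfloor$ and let $\lambda\to\infty$. Then $r(s_j-s_i)/r(\lambda)\to(t_j-t_i)^{-\alpha}$. By (2.4), the leading contributions of nonzero $\dot c_k$, $\dot x_l$ and $\dot r$ are nonzero multiples of $Q_{k;0}$, $Q_{\varnothing;l}$ and $Q^{(j)}$, respectively.

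There is one exception. If $m$ is even and $k$ or $l$ is odd, parity forces another vertex to use an odd coefficient of $\psi$. We are then outside the even case, so by (C2) there is a least odd $k'>m$ with $c_{k'}\ne0$. The leading contribution is a nonzero multiple of $Q_{k,k';0}$ or $Q_{k';l}$.

Divide by $c_m^{d+1}r(\lambda)^{(d+1)m/2}$. The coefficient and the power of $r(\lambda)$ in each leading contribution no longer depend on $d$. These powers are bounded below, and finitely many contributions have the least one. If any contribution is present, letting $\lambda\to\infty$ gives a nontrivial relation forbidden by Lemma 2.

Hence $\dot x=0$, and the original $\dot\psi$ is a multiple of $w\psi'$. But

$$\dot\psi(w)=\sum_i\pm\dot\tau_i\varphi(\tau_i-w),\qquad\psi'(w)=\sum_i\mp\varphi(\tau_i-w),$$

and the functions $e^{\tau_iw}$ and $we^{\tau_iw}$ are linearly independent. Thus $\dot\tau=0$, and the pair equations give $\dot r=0$.

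(ii) Let $A'$ have rank $m'$ and coefficients $c_k'$. The pair equation gives $r'(t)\sim c\,r(t)^{m/m'}$. Take the centered four-point moment with $t=(0,1,T,T+1)$ and divide it by $\Gamma(r(\lambda))^2$. By (2.4), its limit as $\lambda\to\infty$ is $1+\{2m^2+o(1)\}T^{-2\alpha}$ for large $T$. The same calculation for $A'$ gives the exponent $2\alpha m/m'$, so $m'=m$. If $m$ is even, the three-point moment shows that $c_m$ and $c_m'$ have the same sign.

We may therefore replace $(c_k',r')$ by $(\chi^kc_k',\chi^{-2}r')$, for a real $\chi\ne0$, so that $c_m'=c_m$. For large $t$, the ratio $r'(t)/r(t)$ is now a convergent power series in $r(t)$ with constant term 1.

Subtract the two expansions (2.4) and argue as in (i). A nonzero difference $c_k'-c_k$, with $k$ even if $m$ is even, has leading contribution $Q_{k;0}$. If $m$ is even, odd coefficients occur in pairs, and a nonzero difference $c_k'c_l'-c_kc_l$ has leading contribution $Q_{k,l;0}$. A nonzero series $r'/r-1$ contributes some $Q^{(j)}$. By Lemma 2 all these differences vanish.

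It follows that $P\{Z+\chi w\in A'\}=P\{Z\pm w\in A\}$ for all $w$. Differentiating and comparing the Gaussian decay gives $|\chi|=1$, and then $A'=\pm A$. Finally, $r'=r$ because $\Gamma$ is strictly increasing on $[0,1]$. □

**PROOF OF PROPOSITION 1.** Let $u_S(z)=\prod_{s\in S}1_A(z_s)$. For $\max S\le2\ell$ put $\hat\mu_S=\operatorname{ave}u_S(Z_{j+S})$, which is a statistic. Otherwise put $\hat\mu_S=0$.

*A consistent starting point.* The derivative of a Gaussian expectation of a product of the indicators with respect to one correlation replaces two factors by their distributional derivatives. These are finite signed measures, and $\sup_{k\ge1}r(k)<1$. Interpolating the cross-covariances of two translates of $S$ therefore gives

$$|\operatorname{Cov}(u_S(Z_S),u_S(Z_{t+S}))|\le C|S|^2\,\bar r(t-\max S),\qquad t>\max S .$$

Thus $E|\hat\mu_S-\mu_S(\tau,r,0)|\le C(1+\max S)\gamma$ when $\max S\le2\ell$. In the metric $\sum_S4^{-\max S}|\mu_S-\mu_S'|$, the empirical moments are within $1/\log n$ of the true ones with probability tending to one.

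Cover the nontrivial finite unions of intervals by a sequence of compact parameter sets. Arrange that on each set the number of endpoints, the boundedness below, the Hermite rank and the presence or absence of symmetry are constant. Pair each with the set of all nonnegative correlation sequences, which is compact under pointwise convergence.

Select the first of these compact models whose moments come within $1/\log n$ of $\hat\mu$, and let $(\tilde\tau,\tilde r)$ be a nearest point in it. With probability tending to one, this selects the first model containing the true moments. By Lemma 3(ii), the rank, the symmetry and the number of endpoints are then correct, and $(\tilde\tau,\tilde r)$ is consistent up to reflection.

All later steps commute with reflection, which multiplies $\hat\zeta_k$ by $(-1)^k$ and leaves the weights unchanged. We may therefore assume $\tilde\tau\to_P\tau$ and $s_n=1$.

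*Choice of equations.* Put $D=p^3+p$. Since $\Gamma'(r(t))>0$, fixing $\mu_{\{0,t\}}$ locally determines $\varrho(t)$ from the other parameters. Eliminate the correlations in this way, and let $\mathcal J_S$ be the resulting gradient of $\mu_S$ in $(\tau',x_3,\dots,x_D)$ at $(\tau,r,0)$.

Let $\lambda_T$ be the least eigenvalue of $\sum_{\max S\le T}\mathcal J_S\mathcal J_S^{\mathsf T}$. It is nondecreasing in $T$ and, by Lemma 3(i), eventually positive. Let $T_*$ be the first $T$ with $T\lambda_T\ge1$. Use tildes for evaluation at $(\tilde\tau,\tilde r,0)$, and set

$$\pi_S=\prod_{1\le T<\max S}(1-T\tilde\lambda_T)_+ .$$

With probability tending to one, $\pi_S=0$ whenever $\max S>T_*+1$. The other $\pi_S$ converge in probability, and their limits are positive when $\max S\le T_*$.

*The estimator.* Let $\hat\varrho(\tau',x)$ solve the pair equations $\mu_{\{0,t\}}=\hat\mu_{\{0,t\}}$, taking the roots nearest to $\tilde r(t)$. Retain only the coordinates $\tau',x_3,\dots,x_p$, and let $(\hat\tau,\hat\zeta)$ be the solution nearest to $(\tilde\tau,0)$ of

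$$\sum_S\pi_S\tilde{\mathcal J}_S\{\hat\mu_S-\mu_S(\tau',\hat\varrho(\tau',x),x)\}=0.\tag{2.6}$$

Write $\hat r=\hat\varrho(\hat\tau,\hat\zeta)$, and put

$$\tau_n=\frac{\tau-a}\sigma,\qquad r_n(t)=1-\frac{1-r(t)}{\sigma^2}.$$

At $(\tau_n,r_n)$, the probability in (2.5) equals $h_{u_S}(a+\sigma w,\sigma^2-1)$. Moreover $\zeta_2=0$, and either $\zeta_1=0$ or all odd terms vanish by symmetry. Lemma 1(iii) gives

$$\hat\mu_S=\mu_S(\tau_n,r_n,\zeta)+R(u_S)+o_P(n^{-1/2}),\tag{2.7}$$

where $\zeta=(\zeta_3,\dots,\zeta_p)$ and $(\tau_n,r_n,\zeta)=(\tau,r,0)+O_P(\gamma)$.

The derivative of (2.6) has a nonsingular limit. By the inverse function theorem, each of

$$\hat\tau-\tau_n,\qquad\hat\zeta-\zeta,\qquad\hat r(t)-r_n(t)\quad(t\le T_*+1)\tag{2.8}$$

is a fixed linear function of finitely many $R(u_S)$, up to $o_P(n^{-1/2})$. Lemma 1(ii) completes the proof. □

We now construct the weights. Put $\rho_0=r(\ell)$. Then $\ell\rho_0\to\infty$, and $\rho_0\le\ell^{-2/p}$ for large $n$.

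For $t=\ell+s$, where $s$ belongs to a pattern in use, define $\hat r(t)$ by solving the pair equation at $(\hat\tau,\hat\zeta)$ in $[1/\ell,1/2]$. On this interval its derivative is $\Gamma'(\varrho)+O_P(\gamma)$, which is at least $c\ell^{1-m}$ with probability tending to one. Thus (2.7) and Lemma 1(i) give

$$\hat r(t)-r_n(t)=O_P(\ell^pn^{-1/2}),\qquad\hat r(t)/\rho_0\to_P1.\tag{2.9}$$

Let $v\otimes u_S$ denote the function $v(Z_0)u_S(Z_{\ell+S})$. We also admit $S=\varnothing$, with $u_\varnothing=1$ and $\pi_\varnothing=1$. For $0\le k\le D$ put

$$B_{kS}(\tau',\varrho,x)=\sum_{l=0}^p\frac{x_l}{l!}\,\partial_w^lE_\varrho\Big[H_k(Z_0+w)\prod_{s\in S}1_{A'}(Z_{\ell+s}+w)\Big]\Big|_{w=0}.$$

Let $B$ and $\hat B$ be its values at $(\tau_n,r_n,\zeta)$ and $(\hat\tau,\hat r,\hat\zeta)$. By (2.8) and (2.9), $\hat B-B=O_P(\ell^pn^{-1/2})$.

Take any statistics $(\hat a,\hat\sigma)=(0,1)+O_P(\gamma)$, with $\hat a=0$ in the even case. Set $\hat\zeta_0=1$, and $\hat\zeta_k=0$ for $k=1,2$ and $k>p$. Solve

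$$\sum_S\hat B_{kS}\beta_S=\int H_k(\hat a+\hat\sigma z)\varphi(z)\,dz-\hat\zeta_k,\qquad0\le k\le D,\tag{2.10}$$

taking $\beta_S=\pi_S\beta_S^\circ$ with $\beta^\circ$ of least Euclidean norm. The weights are

$$W_j=1+\sum_S\beta_S\prod_{s\in S}1\{X_{j+\ell+s}\in I\}.$$

**LEMMA 4.** *With probability tending to one* (2.10) *is solvable, and $\beta=O_P(\gamma\ell^p)$. Put $a_*=a+\sigma\hat a$ and $\sigma_*=\sigma\hat\sigma$. Uniformly in $v\in L^2(\varphi)$, with $v$ even in the even case,*

$$\begin{aligned}\operatorname{ave}W_jv(Z_j)={}&h_v(a_*,\sigma_*^2-1)+R(v)-\sum_{k=3}^pv_k(\hat\zeta_k-\zeta_k)\\&+\sum_S\beta_SR(v\otimes u_S)+o_P(n^{-1/2})\|v\|.\end{aligned}\tag{2.11}$$

**PROOF.** Gaussian integration by parts turns $H_k(Z_0)$ into the operator $(\sum_s\varrho(\ell+s)\partial_s)^k$ acting on the smoothed indicator product. A derivative in $w$ lowers $k$ by at most one. Hence

$$\hat B_{kS}=\rho_0^k\{\partial_w^kh_{u_S}(0,0)+o_P(1)+O_P(\gamma\rho_0^{-p})\},$$

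and $\gamma\rho_0^{-p}\to0$.

The rows of the limiting matrix, restricted to $S=\varnothing$ and $\max S\le T_*$, are linearly independent. In a relation among them, the column $S=\varnothing$ eliminates row 0. Row 1 is the derivative of $\mu_S$ in the direction $\dot\tau=-\mathbf 1$. By the heat equation, row 2 is its derivative in the direction $\dot\tau=-\tau$, $\dot r=2(1-r)$. Each row $k\ge3$ is a multiple of its derivative in $x_k$. Since $\lambda_{T_*}>0$, the combined direction must vanish. As $r(1)\ne1$, the relation is trivial.

The integral in (2.10) is $O_P(\gamma^{\lceil k/2\rceil})$ for $k\ge1$. So the right side, divided by $\rho_0^k$, is $O_P(\gamma\ell^p)$. This proves the first assertion.

By definition,

$$\operatorname{ave}W_jv(Z_j)=\Lambda(v)+R(v)+\sum_S\beta_S\{\Lambda(v\otimes u_S)+R(v\otimes u_S)\}.$$

Suppose first that $v$ is a polynomial of degree at most $D$. Write $v=\sum_kv_k'H_k((\cdot-a)/\sigma)$, so that $v_k'=v_k+o_P(1)\|v\|$. By Lemma 1(iii), the $\Lambda$ terms add up to

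$$\sum_{k\le D}v_k'\{\zeta_k1\{k\le p\}+(B\beta)_k\}+o_P(n^{-1/2})\|v\|.$$

Since $(B-\hat B)\beta=O_P(\gamma\ell^{2p}n^{-1/2})=o_P(n^{-1/2})$, equation (2.10) yields (2.11).

Suppose next that $v_k=0$ for all $k\le D$. Then $\Lambda(v)=0$, and Taylor's formula gives $h_v(a_*,\sigma_*^2-1)=O_P(\gamma^{D/2})\|v\|$.

Each derivative appearing in $\Lambda(v\otimes u_S)$ is the expectation of $v\otimes u_S$ times a polynomial of degree at most $p$ with bounded coefficients. For $i\le p$, the normalized Hermite coefficients of $z^iv(z)$ vanish up to order $D-p$, and the $k$th is $O(k^{p/2}\|v\|)$. Also, by (2.2),

$$|E[H_k(Z_0)g(Z_{\ell+S})]|\le(C\rho_0)^k\sqrt{k!}\,\|g\|.$$

Therefore $\Lambda(v\otimes u_S)=O_P(\rho_0^{D-p})\|v\|=O_P(n^{-1/2})\|v\|$. Since $\beta\to_P0$, (2.11) holds again. The general case follows by linearity. □

It remains to control $R(v)$ for functions with small support.

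**LEMMA 5.** *Let $v^0$ be bounded by a fixed constant and vanish outside a set of Gaussian measure at most $b\le1$.*

(i) *For some $\delta>0$, $E\{\sqrt NR(v^0)\}^4\le C(b^{1+\delta}+b/n)$.*

(ii) *If $v^0$ and $b$ vary with $n$ so that $b\to0$, $nb\to\infty$ and $\|v^0\|^2/b\to\varsigma^2$, then $\sqrt{N/b}\,R(v^0)\to_{\mathcal D}\mathcal N(0,\varsigma^2)$.*

**PROOF.** Let $v$ be $v^0$ minus its Hermite terms of order at most $p$. Then $R(v^0)=\operatorname{ave}v(Z_j)$. Hölder's inequality gives $\|v\|_s\le Cb^{1/s}$, locally uniformly in $s>1$, and $\|v\|^2=\|v^0\|^2+O(b^{3/2})$.

Let $T_\lambda$ be the Ornstein–Uhlenbeck operator, which multiplies the $k$th chaos by $\lambda^k$. Nelson's (1973) inequality states that $\|T_\lambda g\|_t\le\|g\|_s$ when $\lambda^2(t-1)\le s-1$. In particular, $\|T_\lambda v\|_t\le C\lambda^{p+1}\|v\|$ for small $\lambda$.

Divide at most $q$ distinct times into groups $S_i$, and let $d_i$ be the distance from $S_i$ to the other groups. Put $\lambda_i^2=\min\{1-\kappa/(2q),\,C_0\bar r(d_i)\}$, with $C_0$ large. We claim that

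$$E\prod_ig_i(Z_{S_i})=E\prod_i(T_{\lambda_i}g_i)(\tilde Z_i)\tag{2.12}$$

for jointly Gaussian vectors $\tilde Z_i$, each distributed as $Z_{S_i}$.

It suffices that the full covariance matrix minus $\bigoplus_i(1-\lambda_i^2)\Sigma_{S_i}$ be nonnegative definite. By (2.2), the groups for which the first term attains the minimum contribute together at least $(\kappa/2)\sum|x_i|^2$ to its quadratic form. Every other group contributes at least $C_0\kappa\bar r(d_i)|x_i|^2$. The remaining cross terms are bounded by $2q\min\{\bar r(d_i),\bar r(d_j)\}|x_i||x_j|$, and they are absorbed when $C_0$ is large. This proves (2.12).

We note two consequences. First, at two or more distinct times and for bounded exponents $k_i\ge1$,

$$E\prod_i|v(Z_{s_i})|^{k_i}\le Cb^{1+\delta}.\tag{2.13}$$

To see this, use (2.12) and Hölder's inequality with exponents $(\sum_jk_j)/k_i$. Nelson's inequality strictly lowers each exponent.

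Second, a group consisting of a single factor $v$ gains the factor $\bar r(d_i)^{(p+1)/2}$, which is summable in $d_i$. With the other groups fixed, the sum of these factors over the positions of $k$ such single groups is $O(N^{k/2})$. Indeed, join each to a nearest neighbor and sum along spanning trees. Every component not attached to a fixed group has at least two vertices. If $k\ge1$ and all the distances exceed a bound tending to infinity, the sum is $o(N^{k/2})$.

For (i), expand $E\{\sum_jv(Z_j)\}^4$ and take the distinct times as the groups. The terms with a single time contribute $O(Nb)$. For the others, the argument for (2.13) and the gain from single factors give $O(N^2b^{1+\delta})$.

For (ii), expand the $q$th moment. Form groups by linking times at distance at most $M=\lceil b^{-\delta/(2q)}\rceil$, where $\delta\le1$ is as in (2.13). Now $\lambda_i\log b\to0$ uniformly. The product $g$ over a group with $k\ge2$ factors satisfies $\|T_\lambda g\|_q\le\|g\|_{1+q\lambda^2}$. This is $O(b)$ if the group occupies one time, and $O(b^{1+\delta})$ otherwise.

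After summation over positions and division by $(Nb)^{k/2}$, such a group contributes $O((Nb)^{1-k/2})$ in the first case and $O(M^qb^\delta)=o(1)$ in the second. Single factors contribute $o(1)$. Hence only separated pairs of coincident times survive. For these,

$$\big\|T_\lambda v^2-\|v\|^2\big\|_q\le C\sqrt\lambda\,\|T_{\sqrt\lambda}v^2\|\le C\sqrt\lambda\,\|v^2\|_{1+\lambda}=o(b).$$

Since $M=o(N)$, counting the pairings gives the moments of $\mathcal N(0,\varsigma^2)$. □

**PROOF OF THEOREM 1.** Take $(\hat a,\hat\sigma)=(0,1)$. By Lemma 4, $\max_j|W_j-1|\to_P0$. Apply (2.11) to $v^x=1\{G\le x\}$. The first term on the right is $F_n^*(x)$, and $v_k^x=J_k(x)/k!$ is continuous in $x$.

Partition the line at the dyadic quantiles of $F$, down to level $\lceil2\log_2n\rceil$. By Lemma 5(i), the largest increment of $\sqrt NR(v^x)$ over a cell of level $i$ has expectation at most $C(2^{-i\delta/4}+n^{-1/4})$. Within a cell of the last level, the empirical part of $R(v^x)$ is monotone, while $\Lambda(v^x)$ varies by $O_P(1/n)$ uniformly. Summing over the levels proves asymptotic equicontinuity with respect to $|F(x)-F(y)|$.

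The same chaining, using Lemma 1(i), gives $\sup_x|R(v^x\otimes u_S)|=O_P(\ell n^{-1/2}\log n)$. After multiplication by $\beta_S$ this is $o_P(n^{-1/2})$. Thus, uniformly in $x$,

$$F_n^W(x)-F_n^*(x)=R(v^x)-\sum_{k=3}^p\frac{J_k(x)}{k!}(\hat\zeta_k-\zeta_k)+o_P(n^{-1/2}).\tag{2.14}$$

Part (a) follows from (2.8) and Lemma 1(ii).

For (b), apply (2.11) to $v=\sum_it_iK((x_i-G)/b_n)$, with arbitrary real $t_i$. Its support has measure $O(b_n)$, each fixed $v_k$ is $o(\sqrt{b_n})$, and

$$\|v\|^2/b_n\to\sum_it_i^2f(x_i)\int K^2 .$$

All terms after $R(v)$ in (2.11) are therefore $o_P(\sqrt{b_n/n})$. Lemma 5(ii) and the Cramér–Wold device finish the proof. □

**PROOF OF THEOREM 2.** Let $\hat A$ have endpoints $\hat\tau$. The rank $m$ has already been estimated consistently. For $m\ge3$, choose $(\hat a,\hat\sigma)$ nearest to $(0,1)$ such that the Hermite coefficients of orders $m-1$ and $m-2$ of $1_{\hat A}(\hat a+\hat\sigma\,\cdot)$ vanish.

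At $A$ and $(0,1)$, the derivatives of $\psi$ in these two parameters are $\psi'$ and $w\psi'+\psi''$. The Jacobian of the two equations is therefore

$$\begin{pmatrix}mc_m&m(m+1)c_{m+1}\\0&m(m-1)c_m\end{pmatrix},$$

which is nonsingular. For $m=2$, replace the second equation by $\hat\sigma^2=(1-\hat r(1))/(1-r(1))$. In the even case, set $\hat a=0$ and use only the second equation.

In each case $(\hat a,\hat\sigma)$ is locally a smooth function of $(\hat\tau,\hat r(1))$. Its value at $(\tau_n,r_n(1))$ is exactly $(-a/\sigma,1/\sigma)$. Hence Lemma 4 applies. By (2.8), $a_*$ and $\sigma_*^2-1$ are fixed linear functions of the $R(u_S)$, up to $o_P(n^{-1/2})$. Moreover,

$$h_v(a_*,\sigma_*^2-1)=Ev(Z)+v_1a_*+v_2(\sigma_*^2-1)+O_P(1/n)\|v\|.$$

So (2.14) holds with $F$ in place of $F_n^*$ and two further terms of the same asymptotically linear form. Both parts of the proof of Theorem 1 now apply. □

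**PROOF OF THEOREM 3.** Let $r_0(0)=1$ and $r_0(k)=k^{-\alpha}/4$ for $k\ge1$. By Pólya's convexity criterion, this is the average of a correlation sequence and that of white noise. Its spectral density is thus bounded below, and it is asymptotic to a positive multiple of $|\lambda|^{\alpha-1}$ at the origin [Zygmund (1959), Chapter V].

Let $\Sigma$ be its covariance matrix of order $n$. For every integer interval $U\subset\{1,\dots,n\}$, the Cauchy–Schwarz inequality in the frequency domain gives

$$\mathbf 1_U^{\mathsf T}\Sigma^{-1}\mathbf 1_U\le C\int_0^\pi\min(n^2,\lambda^{-2})\lambda^{1-\alpha}\,d\lambda\le Cn^\alpha.\tag{2.15}$$

The target, $F(x)$ or $f(x)$, is a smooth nonconstant function of $\theta$. Choose $\theta_0$ at which its derivative is nonzero. Choose $n_i\uparrow\infty$ and $\varepsilon_i>0$ such that $\delta_{n_i}=o(\varepsilon_i)$ and $\sum\varepsilon_i$ is small. We define a model for each $\xi\in\{0,1\}^{\mathbb N}$.

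If $m=1$, take $r=r_0$ and $\theta=\theta_0+\sum_i\xi_i\varepsilon_in_i^{-\alpha/2}$. By (2.15), two models differing only in $\xi_i$ have Kullback–Leibler divergence $O(\varepsilon_i^2)$ at sample size $n_i$.

If $m=2$, let $X_j=\theta_0+\log|V_j|$, where $V$ is centered Gaussian with covariance

$$r_0(k)+\sum_i\xi_i\varepsilon_in_i^{-\alpha}(1-|k|/n_i)_+ .$$

The sum is $o(k^{-\alpha})$. Standardizing $V$ therefore gives a model of the required form, with $\theta=\theta_0+\frac12\log\operatorname{Var}V_0$.

At sample size $n_i$, changing $\xi_i$ from 0 to 1 adds to the covariance matrix a matrix $\Delta$. It equals $\varepsilon_in_i^{-\alpha-1}$ times a sum of fewer than $2n_i$ matrices $\mathbf 1_U\mathbf 1_U^{\mathsf T}$. By (2.15), the divergence is at most $\frac12\operatorname{tr}(\Sigma^{-1}\Delta)=O(\varepsilon_i)$.

In both cases, changing $\xi_i$ moves the target by at least $c\varepsilon_in_i^{-m\alpha/2}$. It changes the law of the first $n_i$ observations by $o(1)$ in total variation, uniformly in $\xi$. The two error probabilities at $n_i$ consequently add up to at least $1-o(1)$. Average over independent fair digits $\xi_i$ and apply the reverse Fatou lemma. For some $\xi$ the upper limit of the error probability is at least $1/2$. □
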